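# An Exact Chain Rule for Kurdyka–Łojasiewicz Exponents, with Rates of Inexact Alternating Methods for Almost All Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The rate of proximal alternating methods on nonconvex and nonsmooth programs is governed by the Kurdyka–Łojasiewicz (KŁ) exponent of the objective. Objectives are assembled from a model, a loss and a regularizer, but the exponents of these parts do not determine the exponent of the whole. We show that this obstruction occurs only for a null set of data. For every tame problem $f(z)+h(\Phi(z)-y)$ and almost every $y$, each critical point has a unique multiplier $r$. Its exponent, measured from $1/2$ upward, equals the larger of the exponents of $f+\langle r,\Phi\rangle$ and $h-\langle r,\cdot\rangle$. No convexity, rank condition or strict complementarity is assumed. As an application, for almost all data, dictionary learning with an $\ell_p$ penalty has exponent $1/2$ when $0\le p<1$, so inexact alternating methods converge linearly with any admissible inner solver. For $p=1$ the sharp exponent is $2/3$.

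## 1. Introduction

Many nonconvex and nonsmooth programs in vision and learning have the form

$$\min_{z\in\mathbb R^n}\ \Psi_y(z):=f(z)+h(\Phi(z)-y). \tag{1}$$

Here $y\in\mathbb R^m$ is the data, $\Phi$ is the model, $h$ is the loss, and $f$ contains penalties and constraints. In sparse dictionary learning (SDL) [2], for instance, $\Phi(D,W)=DW^\top$, the loss is quadratic, and $f$ makes $W$ sparse and normalizes the columns of $D$.

Wang, Liu, Song and Su [1] proposed the inexact proximal alternating direction method (IPAD) for such problems. It allows any inner solver whose output passes a relative error test. They point out that the resulting rate depends on the objective rather than on the solver. Indeed, KŁ exponent $1/2$ gives linear convergence, while a larger exponent gives only a sublinear guarantee [4, 5]. Their analysis does not determine which case occurs, even for their SDL model.

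The difficulty is that KŁ exponents obey no general sum or chain rule. Take $f=0$, $h=\frac12\|\cdot\|^2$, $y=0$ and

$$\Phi(z)=(z_2-z_1^2,\ \dots,\ z_n-z_{n-1}^2,\ z_n^2). \tag{2}$$

Every ingredient is quadratic. The origin is the only zero of $\Psi_0$, and $\Psi_0=\frac12t^{2^{n+1}}$ on the curve $z_i=t^{2^{i-1}}$. Exponent $\theta$ implies growth of order $1/(1-\theta)$ [8, Fact 2.5], so here $\theta\ge1-2^{-n-1}$.

This example uses special data. We prove that outside a null set of data there is an exact rule, valid at all critical points simultaneously.

### 1.1 Contributions

1. We prove an exact chain rule, and in particular a sum rule, for KŁ exponents of (1) for almost every $y$ (Theorem 1). Both $f$ and $h$ may be nonconvex, discontinuous and extended-valued. The rule follows from a slicing theorem for arbitrary tame families (Theorem 2).

2. We determine the exponent of SDL with unit atoms and every $\ell_p$ penalty, $0\le p\le1$, for almost all data (Theorem 4). For the model of [1], bounded IPAD runs with a descent check converge linearly and reach $\varepsilon$-stationarity in $O(\log(1/\varepsilon))$ outer iterations.

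3. We obtain exponent $1/2$ for almost all data in quadratically constrained quadratic programs, robust factorization, and regression with rank or concave penalties. For products of $K$ matrices we obtain the sharp exponent $1-1/K$.

## 2. Related Work

### 2.1 Calculus of KŁ Exponents

Li and Pong [6] gave rules for finite minima, separable sums and composition with submersions. Yu, Li and Pong [7] treated inf-projections. Josz and Ouyang [8] extended the composition rule to maps of constant rank and added a rule based on symmetry. Factorization maps need not have constant rank near critical points, and these composition rules do not handle a general additional regularizer.

The closest statements to ours are [9, Theorem 5.1] and [10, Theorem 4.6]. They pass an exponent from a Lagrangian to a constrained problem, for convex problems and under extra hypotheses such as a relative interior condition. Our rule needs neither, and it is an equivalence. Worst-case exponents are studied in [12] for polynomials and in [13] for deep matrix factorization.

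### 2.2 Generic Behavior of Tame Problems

Drusvyatskiy, Ioffe and Lewis [11] proved strong generic regularity for semialgebraic composite problems. They perturb the data and also add a generic linear function of all the variables. That addition isolates the critical points and destroys the symmetries of a factorization model. We vary only the data, so critical sets may remain singular and of positive dimension. With only the data varied, Sard's theorem handles minimizers with zero residual [8, Proposition 3.4]. We treat every critical point.

Our key estimate, Lemma 2, is a nonsmooth relative of Teissier's idealistic Bertini theorem [14] and of the Thom and Verdier conditions [15]. Its proof borrows from stratification theory the idea of selecting a family of curves. It also uses the projection formula of Bolte, Daniilidis, Lewis and Shiota [16].

## 3. The Exponent Calculus

We make three assumptions on problem (1):

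(A1) $f$ and $h$ are proper and lower semicontinuous (lsc);

(A2) $\Phi$ is $C^1$;

(A3) $f$, $h$ and $\Phi$ are definable in one o-minimal structure on the real field [17].

**Remark 1.** Assumption (A3) covers semialgebraic functions and functions built from them with $\exp$ and $\log$. Examples are $\ell_0$, $\ell_p$, SCAD, MCP and rank.

We write $\hat\partial$, $\partial$ and $\partial^\infty$ for the Fréchet, limiting and horizon subdifferentials [18], and $\delta_S$ for the indicator of $S$. A point $\bar z$ is *critical* for $F$ if $0\in\partial F(\bar z)$. We say that $z$ is *$F$-near* $\bar z$ if $(z,F(z))$ is near $(\bar z,F(\bar z))$.

An lsc function $F$ has *exponent* $\theta\in[\frac12,1)$ at $\bar z\in\operatorname{dom}F$ if, for some $\kappa$,

$$|F(z)-F(\bar z)|^\theta\le\kappa\|g\|\quad\text{for all $z$ that are $F$-near $\bar z$ and all }g\in\partial F(z). \tag{3}$$

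Let $\vartheta(F,\bar z)$ be the infimum of these exponents, or $1$ if there are none. Inequality (3) is two-sided, so it implies the usual KŁ inequality. Theorems 1 and 2 also hold for the usual one-sided definition: replace absolute values of function gaps by positive parts in the exponent inequalities.

We use three elementary facts.

- **(E1)** It suffices to check (3) for small Fréchet subgradients. At a noncritical point every exponent holds. Both claims follow from the definition of $\partial F$.
- **(E2)** Exponents are invariant under $C^1$ changes of variables [18, 10.7].
- **(E3)** At a critical point, a separable sum $F_1(z_1)+F_2(z_2)$ of lsc functions has exponent $\theta$ if and only if both terms do.

For (E3), the subdifferential is $\partial F_1\times\partial F_2$, and lower semicontinuity turns nearness for the sum into nearness for each term. This gives sufficiency. For necessity, hold one variable at its critical point.

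### 3.1 The Chain Rule

**Theorem 1.** *Assume (A1)–(A3). For almost every $y$, the following holds at every critical point $\bar z$ of $\Psi_y$, with $\bar v=\Phi(\bar z)-y$.*

*(i) There is exactly one $\bar r\in\partial h(\bar v)$ such that $-D\Phi(\bar z)^\top\bar r\in\partial f(\bar z)$.*

*(ii) For every rational $\theta\in[\frac12,1)$, the function $\Psi_y$ has exponent $\theta$ at $\bar z$ if and only if $f+\langle\bar r,\Phi\rangle$ has exponent $\theta$ at $\bar z$ and $h-\langle\bar r,\cdot\rangle$ has exponent $\theta$ at $\bar v$. Consequently,*

$$\vartheta(\Psi_y,\bar z)=\max\Big\{\vartheta\big(f+\langle\bar r,\Phi\rangle,\bar z\big),\ \vartheta\big(h-\langle\bar r,\cdot\rangle,\bar v\big)\Big\}. \tag{4}$$

Taking $\Phi$ to be the identity gives a sum rule for $f(z)+h(z-y)$. For least squares, $\bar r$ is the residual and the second term in (4) is $1/2$. One may then compute the exponent after replacing the loss by its linearization, which removes all the coupling between variables that the loss creates. Example (2) shows that the exceptional set cannot be omitted.

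### 3.2 Reformulation as a Slicing Theorem

We now regard the data as a second variable. Let $F:\mathbb R^n\times\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be any proper lsc definable function, and put $F_y=F(\cdot,y)$.

**Theorem 2.** *For almost every $\bar y$ and every critical point $\bar z$ of $F_{\bar y}$, there is exactly one $\bar s$ with $(0,\bar s)\in\partial F(\bar z,\bar y)$. For every rational $\theta\in[\frac12,1)$, the slice $F_{\bar y}$ has exponent $\theta$ at $\bar z$ if and only if*

$$L(z,y):=F(z,y)-\langle\bar s,y\rangle$$

*has exponent $\theta$ at $(\bar z,\bar y)$.*

*Proof of Theorem 1.* Apply Theorem 2 to $F(z,y)=\Psi_y(z)$. The map $(z,y)\mapsto(z,v)$ with $v=\Phi(z)-y$ is a $C^1$ diffeomorphism, and it turns $F$ into $f(z)+h(v)$. Hence

$$\partial F(z,y)=\{(a+D\Phi(z)^\top r,\,-r):a\in\partial f(z),\ r\in\partial h(v)\}.$$

This gives (i) with $\bar r=-\bar s$. In the new variables,

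$$L=\big[f(z)+\langle\bar r,\Phi(z)\rangle\big]+\big[h(v)-\langle\bar r,v\rangle\big].$$

Now (E2) and (E3) give (ii). ∎

### 3.3 Analysis of the Slices

Call a definable set *thin* if it has empty interior. The closure of a thin set is thin and Lebesgue null. Theorem 2 rests on two lemmas, proved in Appendix A.

**Lemma 1.** *Up to a thin set, $\mathbb R^m$ is a finite disjoint union of definable open sets $U$ with the following properties.*

*(a) For all $y\in U$ and all $z$, we have $\partial F_y(z)=\{g:(g,s)\in\partial F(z,y)\text{ for some }s\}$.*

*(b) For $y\in U$, the critical values of $F_y$ are $c_1(y)<\dots<c_k(y)$. Each $c_j$ is definable and $C^2$, and its Hessian has constant rank on $U$.*

*(c) If $y\in U$, $(0,s)\in\partial F(z,y)$ and $F(z,y)=c_j(y)$, then $s=\nabla c_j(y)$.*

The key lemma says that (c) is Lipschitz stable, however degenerate the critical point is.

**Lemma 2.** *Fix $U$ and $c=c_j$ as in Lemma 1. For all $y\in U$ outside a thin set, and every critical point $\bar z$ of $F_y$ with value $c(y)$, there is $\delta>0$ such that*

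$$\delta\,\|s-\nabla c(y)\|\le\|g\| \tag{5}$$

*whenever $(g,s)\in\partial F(z,y)$ and $\|z-\bar z\|+|F(z,y)-c(y)|+\|g\|<\delta$.*

We also use a standard fact, whose short proof is recalled in Appendix A. For a definable set $X\subset\mathbb R^m\times\mathbb R^N$ with fibers $X_y$,

$$(\operatorname{cl}X)_y=\operatorname{cl}(X_y)\quad\text{for all $y$ outside a thin set.} \tag{6}$$

*Proof of Theorem 2.* For each $U$, each $c=c_j$ and each rational $\theta\in[\frac12,1)$, let $X$ be the set of tuples $(y,z,a,g,\epsilon)$ such that $y\in U$, $a=F(z,y)-c(y)$, $\epsilon>0$, and

$$\|g\|<\epsilon\big(|a|^\theta+\|s-\nabla c(y)\|\big)\quad\text{for some $s$ with }(g,s)\in\partial F(z,y).$$

These are countably many definable sets. Discard the thin sets of Lemmas 1 and 2 and those given by (6) for each $X$. Their union is null.

Let $\bar y$ be a remaining point, and let $\bar z$ be critical for $F_{\bar y}$ with value $c(\bar y)$. By Lemma 1, $\bar s$ exists and must equal $\nabla c(\bar y)$.

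*From $L$ to the slice.* Suppose that $L$ has exponent $\theta$. Let $z$ be $F_{\bar y}$-near $\bar z$, and let $g\in\partial F_{\bar y}(z)$ be small. Lemma 1(a) gives $s$ with $(g,s-\bar s)\in\partial L(z,\bar y)$. By (5), this vector has norm $O(\|g\|)$. Therefore

$$|F_{\bar y}(z)-F_{\bar y}(\bar z)|^\theta=|L(z,\bar y)-L(\bar z,\bar y)|^\theta=O(\|g\|).$$

*From the slice to $L$.* Suppose that $F_{\bar y}$ has exponent $\theta$ at $\bar z$. Together with Lemma 1(a) and (5), this shows that $(\bar z,0,0,0)\notin\operatorname{cl}(X_{\bar y})$. By (6), $(\bar y,\bar z,0,0,0)\notin\operatorname{cl}X$. Thus there is $\epsilon>0$ such that

$$\epsilon\big(|a|^\theta+\|s-\nabla c(y)\|\big)\le\|g\|,\qquad a=F(z,y)-c(y), \tag{7}$$

for all $(z,y)$ that are $F$-near $(\bar z,\bar y)$ and all $(g,s)\in\partial F(z,y)$ with $g$ small.

Put $\chi(y)=c(y)-c(\bar y)-\langle\bar s,y-\bar y\rangle$. The map $\nabla\chi$ has constant rank and vanishes at $\bar y$. By the rank theorem, its zero set $Z$ is locally a connected manifold, and $\operatorname{dist}(y,Z)=O(\|\nabla\chi(y)\|)$. Both $\chi$ and $\nabla\chi$ vanish on this manifold, so Taylor's formula gives $\chi(y)=O(\|\nabla\chi(y)\|^2)$.

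Now let $\xi=(g,s-\bar s)\in\partial L(z,y)$ be small. By (7),

$$a=O(\|\xi\|^{1/\theta}),\qquad \|\nabla\chi(y)\|\le\|\nabla c(y)-s\|+\|s-\bar s\|=O(\|\xi\|).$$

Since $1/\theta\le2$, we conclude that $L(z,y)-L(\bar z,\bar y)=a+\chi(y)=O(\|\xi\|^{1/\theta})$. ∎

**Remark 2.** Li and Pong [6, Section 6] ask for exponent rules for augmented Lagrangians. Inequality (7) supplies one for almost every $\bar y$. If $\Psi_{\bar y}$ has rational exponent $\theta$ at a critical point $\bar z$, then so does

$$\Lambda(z,v,r)=f(z)+h(v)+\langle r,\Phi(z)-v-\bar y\rangle+\tfrac\beta2\|\Phi(z)-v-\bar y\|^2$$

at $(\bar z,\bar v,\bar r)$, for every $\beta$. To see this, replace $v$ by the variable $y=\Phi(z)-v$. The subgradients of $\Lambda$ become $\xi=(g,\ s+r+\beta(y-\bar y),\ y-\bar y)$. By (7), $r+\bar s=O(\|\xi\|)$. The gap of $\Lambda$ is therefore

$$a+\chi(y)+\langle r+\bar s,y-\bar y\rangle+\tfrac\beta2\|y-\bar y\|^2=O(\|\xi\|^{1/\theta}).$$

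### 3.4 Rates with Flexible Inner Iterations

Let $\Psi(z)=\sum_{i=1}^Kf_i(x_i)+H(z)$ with $z=(x_1,\dots,x_K)$. Assume that each $f_i$ is proper and lsc, and that $\nabla H$ is Lipschitz on bounded sets. At outer iteration $t$, IPAD treats in turn the subproblems

$$\min_x\ f_i(x)+H_i^t(x)+\tfrac{\eta_i^t}{2}\|x-x_i^{t-1}\|^2,\qquad 0<\underline\eta\le\eta_i^t\le\bar\eta,$$

where $H_i^t$ is $H$ with the other blocks held at their latest values.

**Criterion 1.** For fixed constants $C,\tau>0$, the inner solver returns $x_i^t\in\operatorname{dom}f_i$ and $g_i^t$ such that:

(C1) $f_i(x)\ge f_i(x_i^t)+\langle g_i^t,x-x_i^t\rangle-\frac\tau2\|x-x_i^t\|^2$ for all $x$;

(C2) $\|g_i^t+\nabla H_i^t(x_i^t)+\eta_i^t(x_i^t-x_i^{t-1})\|\le C\|x_i^t-x_i^{t-1}\|$;

(C3) the subproblem objective at $x_i^t$ is at most its value at $x_i^{t-1}$.

**Remark 3.** The final proximal step in [1] gives (C1) with $\tau=1$, and (C2) is the error test of [1]. The descent check (C3) is not imposed there, but some such condition is needed. For $f_1=\frac32\|\cdot\|_0$, $H(x)=\frac18(x-4)^2$ and $\eta=\frac14$, the sequence $0,2,0,2,\dots$ satisfies (C1) with $\tau=1$ and has zero error in (C2).

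**Theorem 3.** *Suppose that $\Psi$ has exponent $\theta$ at every point of its domain. Then every bounded run satisfying Criterion 1 converges to a critical point $z^*$. The convergence is R-linear if $\theta=\frac12$. Otherwise $\|z^t-z^*\|=O(t^{-(1-\theta)/(2\theta-1)})$.*

*If $\theta=\frac12$, then $\operatorname{dist}(0,\partial\Psi(z^t))\ge\varepsilon$ for only $O(\log(1/\varepsilon))$ indices $t$. This bound is uniform over all runs in a given bounded set, whatever their initial points and inner solvers.*

The rates follow from the abstract theory of [3, 5]. Appendix B checks its hypotheses and proves the uniform count.

## 4. Applications

Theorem 1 reduces each model below to a much simpler function. The computations are in Appendix C. Throughout, $\mathcal A$ is an arbitrary fixed linear map, such as the identity, a mask or a blur.

### 4.1 SDL with $\ell_p$ Penalty

For $\lambda>0$ and $0\le p\le1$, consider

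$$\Psi_Y(D,W)=\tfrac12\|\mathcal A(DW^\top)-Y\|^2+\lambda\sum_{i,j}|W_{ij}|^p+\delta_{\mathcal D}(D). \tag{8}$$

Here $\mathcal D$ is the set of matrices with unit columns $d_i$, and $w_i$ denotes the $i$th column of $W$. For $p=0$ the penalty counts nonzero entries, and we allow the additional bound $|W_{ij}|\le U_b$. This includes both SDL models of [1].

**Theorem 4.** *Fix the dimensions, $\mathcal A$, $\lambda$, $p$ and, if present, $U_b$. For almost every $Y$:*

*(i) If $0\le p<1$, then $\Psi_Y$ has exponent $\frac12$ at every critical point.*

*(ii) If $p=1$, then $\Psi_Y$ has exponent $\frac23$ at every critical point, and exponent $\frac12$ at those where every $w_i$ is nonzero.*

*The value $\frac23$ cannot be lowered in general, even at global minimizers.*

By Theorem 3, bounded IPAD runs on (8) converge linearly for $p<1$ and almost every $Y$. With the bound $U_b$, the feasible set is compact and boundedness is automatic. No incoherence, generative model or good initialization is needed.

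### 4.2 Nonsmooth Losses, Constraints and Other Penalties

Call a function *piecewise quadratic* if it is the minimum of finitely many functions $q_j+\delta_{P_j}$, where $\deg q_j\le2$ and $P_j$ is a nonempty polyhedron. Examples are $\ell_0$, $\ell_1$, SCAD, MCP, the Huber loss and polyhedral indicators.

**Proposition 1.** *Let $h$ be piecewise quadratic. For almost every $y$, the function $\Psi_y$ has exponent $\frac12$ at every critical point in each of these cases:*

*(a) $f$ is piecewise quadratic and $\Phi$ is polynomial of degree at most two;*

*(b) $\Phi$ is linear and $f(z)=\lambda\sum_iP(|z_i|)$, where $P(t)$ is $t^p$, $\log(1+\alpha t)$ or $\alpha t/(1+\alpha t)$, with $0<p<1$ and $\alpha>0$;*

*(c) $\Phi$ is linear and $f=\lambda\operatorname{rank}$.*

With $h$ the indicator of $\mathbb R_-^{m_1}\times\{0\}^{m_2}$, case (a) covers every quadratically constrained quadratic program for almost every right-hand side. It also covers underparametrized $\ell_1$ factorization and matrix sensing for almost all data, cases left open in [8, Table 1]. Case (b) answers, for almost all data, the question on nonconvex regularizers in [6, Section 6].

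### 4.3 Models with Many Blocks

**Proposition 2.** *Let $K\ge2$ and let $h$ be piecewise quadratic. For almost every $Y$, the function $h(\mathcal A(W_K\cdots W_1)-Y)$ has exponent $1-1/K$ at every critical point.*

*For $K\ge3$ this is sharp. For every $y<0$, the function $\frac12(x_1\cdots x_K-y)^2$ has a run satisfying Criterion 1 with $\|z^t-z^*\|\asymp t^{-1/(K-2)}$.*

**Remark 4.** Depth thus affects the generic rate, while width does not affect the following bound. Let $\Phi(z)=\sum_{i=1}^N\phi(z_i)$, where $\phi$ is a polynomial map of degree $d\ge2$ in $k$ variables. Rank-$N$ tensor approximation has this form. Take $f=0$ and the quadratic loss.

The function $\langle\bar r,\Phi\rangle$ is separable, so (4) and (E3) reduce the exponent to that of a single term. By [12], a polynomial of degree at most $d$ in $k$ variables has exponent $1-1/(d(3d-3)^{k-1})$. For almost every $y$, the same exponent therefore holds for $\Psi_y$, independently of $N$.

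## 5. Conclusions

For almost all data, the KŁ exponent of a tame composite problem equals the exponent of its Lagrangian with the multiplier held fixed. This gives general sum and chain rules, and it shows that the SDL model of [1] lies in the linear regime for almost all data.

The conclusions hold with probability one whenever the data contain noise with a density. They need not hold for exactly structured, noiseless data. The constants depend on the data, and we do not estimate them.

## Appendix A: Proofs of Lemmas 1 and 2

We use the monotonicity theorem, definable choice and $C^k$ cell decomposition [17]. The graphs of the three subdifferentials of a definable function are definable. We also use two published results.

**Projection formula** [16, Proposition 4, Lemma 8, Corollary 9]. A proper lsc definable function $F$ has finitely many critical values. Its domain is a finite union of disjoint definable $C^1$ manifolds, called strata, with the following property. If $w$ is a $C^1$ map into one stratum, then $F\circ w$ is $C^1$, and

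$$D(F\circ w)=\xi^\top Dw\ \text{ for }\xi\in\partial F(w),\qquad \xi^\top Dw=0\ \text{ for }\xi\in\partial^\infty F(w). \tag{9}$$

**Partial subgradients** [18, 10.11]. Suppose that $(0,s)\in\partial^\infty F(z,y)$ only for $s=0$. Then every $g\in\partial F_y(z)$ extends to some $(g,s)\in\partial F(z,y)$.

*Proof of (6).* For each rational open ball $B\subset\mathbb R^N$, let $S_B=\{y:X_y\cap B\ne\emptyset\}$. If (6) fails at $y$, then $y\in\operatorname{cl}S_B\setminus S_B$ for some $B$. Each of these countably many sets is thin. The set where (6) fails is therefore null. It is also definable, so it is thin. ∎

We need one more elementary fact.

**Lemma 3.** *Let $B$ be an open ball and let $u:B\times(0,t_0)\to\mathbb R$ be definable and $C^1$. Suppose that $u(y,t)\to0$ as $t\downarrow0$ for every $y$. Then $\nabla_yu(y,t)\to0$ for almost every $y$.*

*Proof.* By monotonicity, each $\partial_{y_i}u(y,t)$ has a limit in $[-\infty,\infty]$. If one of these limits is nonzero, then $y$ belongs to one of the countably many definable sets

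$$\{y:\ \pm\partial_{y_i}u(y,t)\ge1/k\ \text{ for all }0<t<1/k\},\qquad k>1/t_0.$$

If such a set contained a segment $[y,y+be_i]$ with $b>0$, then $|u(y+be_i,t)-u(y,t)|\ge b/k$ for all small $t$. This contradicts $u\to0$. Hence all these sets are thin. ∎

### Proof of Lemma 1

(a) Consider the set of $y$ for which $(0,s)\in\partial^\infty F(z,y)$ for some $z$ and some $s\ne0$. Suppose it has interior. Choose such $z(y)$ and $s(y)$ definably. On a small ball, $y\mapsto(z(y),y)$ is a $C^1$ map into one stratum. Then (9) gives $s(y)=0$, a contradiction. So this set is thin, and outside it the inclusion "$\subset$" in (a) holds.

For the reverse inclusion, apply (6) to

$$\{(y,z,F(z,y),g,s):(g,s)\in\hat\partial F(z,y)\}.$$

For $y$ outside a thin set, every $(g,s)\in\partial F(z,y)$ is then a limit of $(g_k,s_k)\in\hat\partial F(z_k,y)$ with the same $y$, where $z_k\to z$ and $F(z_k,y)\to F(z,y)$. Since $g_k\in\hat\partial F_y(z_k)$, we get $g\in\partial F_y(z)$.

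(b) The pairs $(y,c)$ such that $c$ is a critical value of $F_y$ form a definable set with finite fibers. Take a $C^2$ cell decomposition of it. Refine the base according to the ranks of the Hessians, and keep the open cells.

(c) Suppose that (c) fails on a set with interior. On a small ball we can then fix $j$ and choose violating $z(y)$ and $s(y)$ so that $y\mapsto(z(y),y)$ is a $C^1$ map into one stratum. Differentiating $F(z(y),y)=c_j(y)$ with (9) gives $s(y)=\nabla c_j(y)$, a contradiction.

Removing the closures of these finitely many thin sets proves the lemma. ∎

### Proof of Lemma 2

The set of $y\in U$ where the conclusion fails is definable. Suppose it contains an open ball $B$. Choose definably a critical point $\bar z(y)$ at which the conclusion fails, and shrink $B$ so that $\bar z$ is $C^1$.

*Step 1: a family of violating curves.* For $y\in B$ and $t>0$, let $\omega(y,t)\in[0,\infty]$ be the infimum of those $\delta>0$ for which there exist $z$ and $(g,s)\in\partial F(z,y)$ with

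$$\|g\|\le t\le\delta\|s-\nabla c(y)\|,\qquad \|z-\bar z(y)\|+|F(z,y)-c(y)|\le\delta. \tag{10}$$

For every $\delta>0$, failure of the lemma gives a triple $(z,g,s)$ that satisfies the second inequality in (10) and has $\|g\|<\min\{\delta,\delta\|s-\nabla c(y)\|\}$. Any $t$ strictly between these two numbers satisfies $0<t<\delta$ and $\omega(y,t)\le\delta$. Thus $\liminf_{t\downarrow0}\omega(y,t)=0$. By monotonicity, $\omega(y,t)\to0$ for each $y$.

Wherever $\omega<1$, choose definably $z(y,t)$, $g(y,t)$ and $s(y,t)$ satisfying (10) with $\delta=\omega(y,t)+t$. For each $y$, as $t\downarrow0$,

$$z(y,t)\to\bar z(y),\qquad a(y,t):=F(z(y,t),y)-c(y)\to0,\qquad \frac{\|s(y,t)-\nabla c(y)\|}{t}\to\infty. \tag{11}$$

Take a $C^1$ cell decomposition adapted to these maps, to the preimages of the strata, and to $B\times\{0\}$. An open cell lying directly above $B\times\{0\}$ contains a box $B'\times(0,t_0)$, with $B'$ a ball. On this box, $(y,t)\mapsto(z(y,t),y)$ is a $C^1$ map into one stratum. By (9),

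$$\partial_ta=\langle g,\partial_tz\rangle,\qquad \nabla_ya=(D_yz)^\top g+s-\nabla c(y). \tag{12}$$

*Step 2: the value gap is $o(t)$.* Fix $y\in B'$. For small $t$, every coordinate of $z(y,\cdot)$ is monotone on $(0,t]$, and $\|g(y,t')\|\le t$ for $t'\le t$. Integrating the first identity in (12) gives

$$|a(y,t)|\le t\int_0^t\|\partial_tz(y,t')\|\,dt'\le t\,\|z(y,t)-\bar z(y)\|_1=o(t).$$

*Step 3: differentiation in the data.* Apply Lemma 3 to $a(y,t)/t$ and to each coordinate of $z(y,t)-\bar z(y)$. For almost every $y\in B'$, we obtain $\nabla_ya=o(t)$ and $D_yz=O(1)$. The second identity in (12) now gives

$$s-\nabla c(y)=\nabla_ya-(D_yz)^\top g=O(t).$$

This contradicts (11). ∎

## Appendix B: Proof of Theorem 3

Let $B$ be a product of closed balls containing the run, and let $M$ be a Lipschitz constant of $\nabla H$ on $B$. Put $\psi_t=\Psi(z^t)$ and $\sigma_t=\operatorname{dist}(0,\partial\Psi(z^t))$. By (C1), $g_i^t\in\partial f_i(x_i^t)$. Conditions (C3) and (C2) give

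$$\psi_{t-1}-\psi_t\ge\tfrac12\underline\eta\,\|z^t-z^{t-1}\|^2,\qquad \sigma_t\le b\,\|z^t-z^{t-1}\|, \tag{13}$$

where $b=C+\bar\eta+\sqrt K M$.

By (C2), all $\|g_i^t\|$ are at most a constant $G$ that does not depend on the run in $B$. Let $\mathcal C$ be the set of points of $B\cap\operatorname{dom}\Psi$ whose blocks satisfy (C1) with vectors of norm at most $G$. It contains $z^t$ for $t\ge1$.

Along a convergent sequence in $\mathcal C$, testing (C1) at a fixed point of $\operatorname{dom}f_i$ bounds the values of $f_i$ from above. So the limit lies in the domain. Testing (C1) at the limit, together with lower semicontinuity, shows that the values converge. Condition (C1) then passes to the limit. Hence $\mathcal C$ is compact and $\Psi$ is continuous on it.

This continuity and (13) are the hypotheses of [3, Theorem 2.9], which gives convergence to a critical point. The stated rates are those of [5, Theorem 3.4].

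Now let $\theta=\frac12$. Cover $\mathcal C$ by finitely many neighborhoods on which (3) holds, and let $\Gamma$ be the set of values of $\Psi$ at their centers. Then $\operatorname{dist}(\psi_t,\Gamma)\le\kappa\sigma_t^2$ for a constant $\kappa$.

Put $\nu(\psi)=\varepsilon^2+\operatorname{dist}(\psi,\Gamma)$. If $t\ge2$ and $\sigma_t\ge\varepsilon$, then (13) gives $\psi_{t-1}-\psi_t\ge\alpha\nu(\psi_t)$, with $\alpha=\underline\eta/(2b^2(1+\kappa))$. Since $\nu$ is 1-Lipschitz,

$$\int_{\psi_t}^{\psi_{t-1}}\frac{d\psi}{\nu(\psi)}\ge\log(1+\alpha).$$

These intervals have disjoint interiors and lie in $[\min_{\mathcal C}\Psi,\max_{\mathcal C}\Psi]$. If this interval has length $\Delta$, the integral of $1/\nu$ over it is at most $2|\Gamma|\log(1+\Delta/\varepsilon^2)$. This proves the count. ∎

## Appendix C: Proofs for Section 4

We use (E1) throughout, with the following consequence of the definition of $\hat\partial$. Suppose that $F\le\gamma$ near $z$ on a manifold through $z$, where $\gamma$ is smooth and $F(z)=\gamma(z)$. Then the tangential component of every $g\in\hat\partial F(z)$ is the Riemannian gradient of $\gamma$ at $z$.

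**Lemma 4.** *Let $F=\min_j(\gamma_j+\delta_{S\times P_j})$ be a finite minimum, where $S$ is a sphere or a point, each $\gamma_j$ is smooth, and each $P_j$ is a polyhedron. Suppose that $\gamma_j$ restricted to $S\times\operatorname{aff}Q$ has exponent $\theta$ at $\bar z$ whenever $Q$ is a face of $P_j$ and $\bar z\in S\times Q$. Then $F$ has exponent $\theta$ at $\bar z$.*

*Proof.* Let $z$ be $F$-near $\bar z$. Choose $j$ attaining the minimum at $z$, and the face $Q$ of $P_j$ with $z\in S\times\operatorname{ri}Q$. There are finitely many closed faces, so $\bar z\in S\times Q$. There are finitely many numbers $\gamma_j(\bar z)$, so nearness also forces $\gamma_j(\bar z)=F(\bar z)$. Apply the preceding observation on $S\times\operatorname{ri}Q$. ∎

### Proof of Theorem 4

Let $A=\mathcal A^*\bar r$ and let $S$ be the unit sphere. Then $f+\langle\bar r,\Phi\rangle=\sum_i\gamma(d_i,w_i)$, where

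$$\gamma(d,w)=d^\top Aw+\lambda\sum_j|w_j|^p+\delta_S(d),$$

plus the indicator of the box if it is present. Here $w_j$ denotes a coordinate of $w$. By Theorem 1 and (E3), it suffices to treat $\gamma$ at a point $(\bar d,\bar w)$, for an arbitrary matrix $A$.

In each case we restrict to a smooth piece and write $\sigma$ for the norm of its Riemannian gradient. We may assume that $\sigma=0$ at $(\bar d,\bar w)$. Put

$$u=Aw,\qquad \mu=\langle u,d\rangle,\qquad e=u-\mu d.$$

The vector $e$ is the gradient in $d$, so $\|e\|\le\sigma$.

*Case $p=0$.* By Lemma 4, it suffices to treat $\mu$ with $w$ in an affine subspace. Then $u$ ranges over $b+\mathcal U$, where $\mathcal U$ is a subspace and $b\perp\mathcal U$. Let $\Pi$ be the orthogonal projector onto $\mathcal U$.

The gradient in $w$ is a linear function of $d$ with kernel $\mathcal U^\perp$, so $\Pi d=O(\sigma)$. Hence $\Pi u=\mu\Pi d+\Pi e=O(\sigma)$, and

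$$\mu^2=\|u\|^2-\|e\|^2=\|b\|^2+O(\sigma^2).$$

In particular $\bar\mu^2=\|b\|^2$. If $b\ne0$, dividing by $\mu+\bar\mu$ gives $\mu-\bar\mu=O(\sigma^2)$. If $b=0$, then $\mu=\langle\Pi u,\Pi d\rangle=O(\sigma^2)$.

*Case $0<p<1$.* If $\bar w_j=0$ and $w_j$ is small and nonzero, every subgradient has a large $j$th coordinate. So we may assume that $w$ and $\bar w$ have the same support. If the support is empty, then $\gamma=0$ and there is nothing to prove.

Otherwise $\gamma$ is smooth on this piece. Stationarity in $w$ gives $\bar\mu=-\lambda p\sum_j|\bar w_j|^p<0$. The Riemannian Hessian has diagonal blocks

$$-\bar\mu I\succ0\qquad\text{and}\qquad-\lambda p(1-p)\operatorname{diag}(|\bar w_j|^{p-2})\prec0.$$

The Schur complement of the first block is negative definite, so the Hessian is nonsingular. A nondegenerate critical point has exponent $\frac12$.

*Case $p=1$.* Apply Lemma 4 to the orthants. On the span $V$ of a face containing $\bar w$, the penalty extends to a linear function. By stationarity in $w$, this function equals $-\bar d^\top Aw$ on $V$. With $\Delta=d-\bar d$, the piece therefore satisfies

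$$\gamma=\langle u,\Delta\rangle,\qquad \bar\mu=-\lambda\|\bar w\|_1.$$

Let $\Pi$ project onto $\mathcal U=AV$. The gradient in $w$ gives $\Pi\Delta=O(\sigma)$. Since $u\in\mathcal U$,

$$\mu(I-\Pi)d=-(I-\Pi)e=O(\sigma). \tag{14}$$

If $\bar d\notin\mathcal U$, then (14) gives $\mu=O(\sigma)$. Hence $u=O(\sigma)$ and $\gamma=\langle u,\Pi\Delta\rangle=O(\sigma^2)$.

If $\bar d\in\mathcal U$, then $(I-\Pi)d=(I-\Pi)\Delta$, so $\mu\Delta=O(\sigma)$. Unit vectors satisfy $\langle d,\Delta\rangle=-\langle\bar d,\Delta\rangle=\frac12\|\Delta\|^2$. Consequently,

$$\gamma=\tfrac\mu2\|\Delta\|^2+\langle e,\Delta\rangle=O(\sigma\|\Delta\|),\qquad \|\Delta\|^2=-2\langle\bar d,\Pi\Delta\rangle=O(\sigma).$$

Thus $\gamma=O(\sigma^{3/2})$, which is exponent $\frac23$. If $\bar w\ne0$, then $\bar\mu\ne0$, so $\Delta=O(\sigma)$ and $\gamma=O(\sigma^2)$.

*Sharpness.* Let $\mathcal A$ be the identity. Take two atoms and one sample $Y$ of dimension at least two, with $\|Y\|>\lambda$. Set both atoms equal to $Y/\|Y\|$, with codes $\|Y\|-\lambda$ and $0$. This point is a global minimizer, because it attains the lower bound $\min_u\{\frac12\|u-Y\|^2+\lambda\|u\|\}$.

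Its residual is $-\lambda Y/\|Y\|$. For $w>0$, the term of the second atom is $\lambda w(1-\cos\varphi)$, where $\varphi$ is the angle between $d$ and $Y$. At $w=\varphi=t$, its value has order $t^3$ and its gradient has order $t^2$. So this term has no exponent below $\frac23$. By the "only if" part of Theorem 1, neither does $\Psi_Y$, for almost every such $Y$. ∎

### Proof of Proposition 1

At a critical point, a quadratic on an affine space has the form $\frac12\langle Qx,x\rangle$ plus a constant, and $\langle Qx,x\rangle=O(\|Qx\|^2)$. By Lemma 4, every piecewise quadratic function has exponent $\frac12$; compare [6]. This handles $h-\langle\bar r,\cdot\rangle$ in all three cases. It remains to treat $f+\langle\bar r,\Phi\rangle$.

(a) This function is again piecewise quadratic.

(b) By (E3), it suffices to consider $\gamma(t)=\lambda P(|t|)+bt$. Away from $0$ we have $\gamma''\ne0$. On each side of $0$, either $\gamma'$ is bounded away from zero, or $\gamma$ extends smoothly with $\gamma'(0)=0\ne\gamma''(0)$. Each case gives exponent $\frac12$.

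(c) Let $\gamma(X)=\lambda\operatorname{rank}X+\langle A,X\rangle$. Points that are $\gamma$-near $\bar X$ have the same rank as $\bar X$. Let $X=U\Sigma V^\top$ be a compact singular value decomposition, and let $g\in\hat\partial\gamma(X)$.

The rank does not increase along the lines $X+tUB^\top$ and $X+tB'V^\top$. Hence $U^\top g=U^\top A$ and $gV=AV$. With the pseudoinverse $A^+$,

$$\langle A,X\rangle=\operatorname{tr}(\Sigma\,U^\top AA^+AV)=\operatorname{tr}(\Sigma\,U^\top gA^+gV)=O(\|g\|^2).$$

Passing to the limit gives $\langle A,\bar X\rangle=0$ at a critical point $\bar X$. So $\gamma$ has exponent $\frac12$ there. ∎

### Proof of Proposition 2

By Theorem 1, it suffices to treat $\gamma=\operatorname{tr}(AW_K\cdots W_1)$ with $A\ne0$. Factor $A=B_1B_2$ with $B_1$ injective and $B_2$ surjective. Put $Z_1=W_1B_1$, $Z_K=B_2W_K$, and $Z_i=W_i$ otherwise. Then $\gamma=\operatorname{tr}P$ with $P=Z_K\cdots Z_1$. The linear map $W\mapsto Z$ is surjective, so $\|\nabla_Z\gamma\|=O(\|\nabla_W\gamma\|)$.

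The matrix $P^{K-1}$ is a product of $K(K-1)$ factors in cyclic order. Divide them into $K$ consecutive groups of $K-1$ factors. Each group is the transpose of a partial gradient of $\operatorname{tr}P$. Every eigenvalue $\zeta$ of $P$ therefore satisfies $|\zeta|^{K-1}\le\|\nabla_Z\gamma\|^K$, and so

$$|\gamma|\le\operatorname{rank}(A)\,\|\nabla_Z\gamma\|^{K/(K-1)}.$$

Thus $\gamma$ vanishes at its critical points and has exponent $1-1/K$ there.

For sharpness, let $K\ge3$ and $y<0$. Take $f_i=0$, $g_i^t=0$ and a constant parameter $\eta$. From the point $(a,\dots,a)$ with small $a>0$, move each coordinate in turn to $a-b$, where $b=|y|a^{K-1}/\eta$.

As $a\to0$ we have $b/a\to0$. Hence every partial derivative of the objective on $[a-b,a]^K$ equals $\eta b(1+o(1))$. The error in (C2) is then $o(b)$, and each update lowers the objective by $\eta b^2(1+o(1))$, which gives (C3). So Criterion 1 holds for all small $a$.

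The recursion $a_{t+1}=a_t-|y|a_t^{K-1}/\eta$ gives $a_t\asymp t^{-1/(K-2)}$. By Theorem 3, this also excludes every exponent below $1-1/K$. ∎
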